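\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Adiabatic Annealing Can End Far Below\\ the Iso-Complexity Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iso-complexity energy of a mean field glass is the lowest energy at which the zero temperature states are as numerous as the equilibrium states from which the cooling started. It is regarded as a lower bound on the energy reached by slow annealing. We prove that it is not one in general. We construct XOR-SAT models of large fixed degree $c$ in which most spins are Potts variables in a field. They are satisfiable, and they have a dynamical glass transition but no static one. In units of the field, their iso-complexity energy tends to $1/2$ as $c\to\infty$, whereas heat-bath annealing, slow but linear in the system size, ends at energy $O(c^{-2})$. In the same models slower cooling can be worse: certain exponentially slow annealings end at energy at least $1/2-o(1)$.
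\end{abstract}

Below its dynamical temperature $T_d$, the Boltzmann measure of a mean field glass is spread over exponentially many Gibbs states. Their number at a temperature $T_p$ is written $e^{N\Sigma(T_p)}$, where $\Sigma$ is the complexity. A basic question is which energy the system reaches when it is cooled slowly from one of these states.

Consider the schedule $T=T_0-\delta t$, with time counted in sweeps. Following Krzakala and Zdeborov\'a \cite{KZ}, we call the annealing \emph{adiabatic} when $N\to\infty$ first and $\delta\to0$ afterwards. The iso-complexity approach of Montanari and Ricci-Tersenghi \cite{MRT} looks for the energy $e_{\rm iso}(T_p)$ at which there are $e^{N\Sigma(T_p)}$ states at zero temperature. It is argued in \cite{KZ} that $e_{\rm iso}$ is a lower bound for adiabatic annealing, since the states below it are exponentially too few. The state following method of \cite{KZ,ZK} gave energies above $e_{\rm iso}$ in the cases tested there.

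In this Letter we show that this bound cannot be made into a general theorem, even after dividing the energy or the complexity by an arbitrary constant. We also show that better equilibration can raise the final energy by an arbitrarily large factor. Both results concern a family of models built for the purpose. The statements on the dynamics are proved on the random graph itself. The cavity method enters only through the definitions of $T_d$ and $\Sigma$.

\section*{Losing Gibbs states}

The counting argument assumes that different states stay different upon cooling. To defeat it we use a field that is invisible at $T_d$ and strong at $T=0$. A field $h$ that favors one value out of $q$ does this, since it takes effect only when $T$ falls to about $h/\log q$.

A field that exceeds every possible pinning force would remove the metastable states that oppose it, and there might then be no iso-complexity energy at all. We therefore choose $h$ between two scales. Where all constraints are satisfied, a spin of degree $c$ is pinned with strength $c$. In the configurations that local dynamics can reach, almost all spins turn out to be pinned with strength at most $c/4$. With $h=c/2$ the deep states survive, so $e_{\rm iso}$ exists and is large. Adiabatic annealing never enters them, and the field carries it much lower.

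\section*{A mean field glassy model}

Let $c$ be a large odd integer and put
\[
h=c/2,\qquad q=2^{c^2},\qquad N=cM .
\]
The \emph{main system} has $M$ constraints, $N$ Potts spins $s_i\in\{0,\dots,q-1\}$ and $2M$ Ising spins $s_i\in\{0,1\}$, hence $n=(c+2)M$ spins in all. Every spin lies in $c$ constraints. Every constraint contains $c^2$ Potts spins and $2c$ Ising spins. The graph is uniformly random with these degrees and no double edges. We denote by $\partial a$ the spins of constraint $a$.

The constraints see only the parities $x_i=s_i \bmod 2$. With independent uniform signs $J_a$, set
\[
\chi_a(x)=\prod_{i\in\partial a}(-1)^{x_i},\qquad U(x)=\#\{a:\chi_a(x)\ne J_a\},
\]
and let $W(x)$ be the number of odd Potts spins.

We add a small independent \emph{spectator}, whose only role is to make $e_{\rm iso}$ finite. It is a random XOR-SAT system with $6M$ Ising spins of degree $c$ and $3M$ constraints of size $2c$. If $U'$ counts its violated constraints, the Hamiltonian and the energy density are
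\begin{equation}
{\cal H}=U+h\sum_{i\ {\rm Potts}}\mathbf 1\{s_i\ne0\}+\frac{U'}{c},\qquad e=\frac{\cal H}{hN}.
\label{H}
\end{equation}
The dynamics is heat-bath: each spin is resampled at rate one from its conditional law at the current temperature. The annealing stops at $T=0$, and $e_{\rm fin}$ is the final energy density, averaged over the signs and the dynamics.

We define $T_d$ as the reconstruction threshold on the tree, and $\Sigma(T)$ as the complexity at Parisi parameter one \cite{KZ,MM}. The formulas are recalled below.

At zero temperature we allow any reasonable way of counting states. The least energy compatible with the parities $x$ of all the spins is
\[
E(x)=U+hW+U'/c ,
\]
and the configurations that attain it are connected by moves of zero cost. The largest count is therefore the number of all $x$ with $E(x)\le ehN$. The smallest count keeps only the \emph{valleys}, by which we mean those $x$ such that
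\[
E(y)\ge E(x)+\tfrac12 d(x,y)\quad\text{whenever}\quad d(x,y)\le \frac{M}{2400c},
\]
where $d$ is the Hamming distance. A valley is surrounded by an extensive barrier. Let $e^{N\Sigma_0(e)}$ be, to exponential order, any count between these two, and put
\[
e_{\rm iso}(T_p)=\inf\{e:\Sigma_0(e)\ge\Sigma(T_p)\}.
\]

The two theorems hold along any sequence of graphs with the properties of Lemma~\ref{graph} below. The random graph has these properties with high probability (w.h.p.), that is, with probability tending to one as $N\to\infty$.

\begin{theorem}\label{main}
Fix $\gamma\in(0,1/2)$ and let $c$ be large enough.

(a) The ground state energy is zero, and the free energy is analytic at all $T>0$. Glassy states exist at every $T<T_d$, where $200\le T_d\le\sqrt c$. For every $T_p\in[1,T_d)$,
\[
|\Sigma(T_p)-\log2|\le\gamma,\qquad \tfrac12-\gamma\le e_{\rm iso}(T_p)\le\tfrac12 .
\]

(b) Start from equilibrium at any $T_p\in[100,\infty]$ and cool from any $T_0\in(0,\infty)$. Then
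\[
\limsup_{\delta\to0}\ \limsup_{N\to\infty}\ e_{\rm fin}\le\frac{260}{c^2},
\qquad\text{and}\qquad \Sigma_0(260/c^2)=O(1/c).
\]
\end{theorem}

Part (b) covers ordinary annealing from a random configuration, for which $T_p=\infty$. It also covers the adiabatic cooling of an equilibrium glassy state, with $T_0=T_p\in[100,T_d)$.

\begin{theorem}\label{slow}
Fix $\gamma\in(0,1/2)$. In each of the following cases, $\liminf_{N\to\infty}e_{\rm fin}\ge\frac12-\gamma$.

(a) The system starts from equilibrium at a fixed $T_0=T_p\in(0,1/17]$, the degree $c$ is large in terms of $\gamma$ and $T_p$, and $\delta$ is a small enough constant.

(b) The system starts from a random configuration at $T_0=c$, and $\delta=e^{-aM}$. Here $a\ge10^8/\gamma$ is fixed, and $c$ is large in terms of $\gamma$ and $a$.
\end{theorem}

No constant has been optimized. Below, $o(1)$ refers to $N\to\infty$ at fixed $c$, and $\eta$ is the binary entropy in nats.

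\section*{The random graph}

We identify a set $z$ of spins with its indicator vector.

\begin{lemma}\label{graph}
For large odd $c$, the following hold w.h.p.
\begin{itemize}
\item[(G1)] In the main system and in the spectator, the incidence matrix between constraints and Ising spins has full row rank modulo $2$.
\item[(G2)] In both systems, every set $z$ with $c|z|\le M/2400$ meets at least $0.995c|z|$ constraints. Hence at least $0.99c|z|$ constraints meet it exactly once.
\item[(G3)] In the main system, $\sum_a\chi_a(z)\le M/200$ whenever $3M\le c|z|\le12M$.
\item[(G4)] Let $D$ be a set of main constraints with $\big||D|-M/2\big|\le M/16$. Then all but at most $256M/c$ Potts spins have between $3c/8$ and $5c/8$ of their constraints in $D$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the configuration model, with one matching for each kind of spin. The probability of having no double edge stays bounded away from zero, so this suffices.

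A random $(l,r)$-regular parity check matrix with $3\le l<r$ and $l$ odd has full row rank w.h.p.\ \cite{MC,RU}. This gives (G1).

For (G2), expose one by one the $cm$ edges of a set of $m$ spins. Each lands on a constraint already met with probability at most $2cm/M$. Put $v=400e\,cm/M$, so that $v\le1/2$. The probability of at least $cm/200$ repetitions is at most $v^{cm/200}$. The number of sets is at most $(en/m)^m=(400e^2c(c+2)/v)^m$. For large $c$ the product is at most $v^m$, and the sum of these terms over $m$ tends to zero.

For the last two properties, note that
\begin{equation}
\#\{z:c|z|\le CM\}\le\exp\big(O(M\log c/c)\big)\quad\text{for each fixed }C.
\label{few}
\end{equation}
Let a set $z$ as in (G3) contain fractions $w_P$ and $w_I$ of the Potts and Ising spins. Then
\[
\E\chi_a(z)=(1-2w_P)^{c^2}(1-2w_I)^{2c}+o(1)\le e^{-2c|z|/M}+o(1)\le1/400 .
\]
Moving one of the at most $12M$ edges of $z$ changes $\sum_a\chi_a(z)$ by at most $4$. By Azuma's inequality, (G3) fails for this $z$ with probability at most $e^{-c_0M}$, where $c_0>0$ is absolute. A union bound with \eqref{few} proves (G3).

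For (G4), fix $D$ and a set of $m=\lceil128M/c\rceil$ Potts spins. The number of edges between them is hypergeometric with mean at most $9cm/16$. By Hoeffding's inequality it exceeds $5cm/8$ with probability at most $e^{-cm/128}\le e^{-M}$. This outweighs the $2^M$ choices of $D$ and the choices \eqref{few} of the set. The same argument applies to the complement of $D$.
\end{proof}

\section*{Cavity equations and the complexity}

By (G1), for any values of the Potts spins, every pattern of violated main constraints is produced by exactly $2^M$ Ising configurations. The spectator is similar. With $\beta=1/T$, this gives
\[
Z=\big(1+(q-1)e^{-\beta h}\big)^N\,2^{4M}\,(1+e^{-\beta})^M\,(1+e^{-\beta/c})^{3M}.
\]
So the ground state energy is zero and the free energy is analytic. In equilibrium the Potts spins are independent, and the main constraints are violated independently with probability $1/(1+e^\beta)$.

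Since $Z$ does not depend on the signs, quiet planting \cite{MS,planting} is exact. To sample the signs together with an equilibrium configuration, first draw the spins independently, using only the field. Then draw independent uniform signs $\sigma_a$ and set, independently for each main constraint,
\begin{equation}
J_a=\begin{cases}\chi_a(x)&\text{with probability }\theta=\tanh(\beta/2),\\ \sigma_a&\text{otherwise.}\end{cases}
\label{plant}
\end{equation}

Summing over Potts values of a given parity, we find that the parities of the main system have the law
\begin{equation}
\pi_T(x)\propto e^{-\beta U(x)-KW(x)},\qquad K=\log\Big(1+\frac{2(e^{\beta h}-1)}{q}\Big).
\label{K}
\end{equation}
The parities also evolve on their own, by the heat-bath dynamics for \eqref{K}. We shall use three properties of $K$:
\begin{itemize}
\item $K$ increases with $\beta$ and has a bounded derivative;
\item $\kappa(T)=TK$ lies in $[0,h]$ and is Lipschitz on $[0,T_0]$;
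\item for fixed $\beta$, $cK\to0$ as $c\to\infty$.
\end{itemize}

Now use the planted law on the tree, fix the spins on a distant boundary, and let the boundary recede. Gauge transform each parity by an independent fair bit. The parities become uniform, and the field becomes a noisy observation of each Potts parity with bias $b=\tanh(K/2)$. All cavity messages are then outputs of binary symmetric channels with known random reliabilities. Let $Q_I$ and $Q_P$ be the mean square cavity magnetizations of Ising and Potts parities. They decrease with the depth, and we take their limits.

If $Q_I=0$, every constraint sends a vanishing message and the boundary is forgotten. Glassy states therefore exist exactly when $Q_I>0$. Raising $T$ only adds noise to the observations, so this happens below a threshold $T_d$ and not above it.

Combining two messages of reliabilities $m_1$ and $m_2$ at a spin gives the mean square magnetization
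\[
\frac{m_1^2+m_2^2-2m_1^2m_2^2}{1-m_1^2m_2^2}\le m_1^2+m_2^2 .
\]
At a constraint the magnetizations multiply. Hence
\begin{equation}
Q_I\le(c-1)\,\theta^2\,Q_I^{2c-1}\,Q_P^{c^2}.
\label{Q}
\end{equation}
If $Q_I>0$, this forces $c\theta^2\ge1$ and $Q_P^{c^2}\ge1/c$. Thus $T_d\le\sqrt c$, and
\begin{equation}
1-Q_P\le\frac{\log c}{c^2}\qquad\text{for all }T<T_d .
\label{jump}
\end{equation}
The analogue of \eqref{Q} for the spectator has $\theta=\tanh(\beta/2c)$. It shows that the spectator is liquid for $T\ge1$, where it contributes nothing to $\Sigma$.

To bound $T_d$ from below we use the Bhattacharyya parameter $\E\sqrt{1-m^2}$ of a message with magnetization $m$. It is multiplicative at spins and subadditive at constraints \cite{RU}. If it is at most $B$ for the messages leaving the constraints of one generation, then in the next generation it is at most
\[
1/\cosh(\beta/2)+(c^2+2c)B^{c-1}.
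\]
Take $\beta=1/200$ and fix $B$ strictly between $1/\cosh(\beta/2)$ and $1$. The bound $B$ holds next to the boundary, and for large $c$ it is preserved. So $Q_I>0$, and $T_d\ge200$.

The complexity is the entropy of the liquid minus the mean Bethe entropy of a state. The entropy of the Potts values given their parities cancels, which leaves
\[
N\Sigma=S_{\rm liq}-S_{\rm state},\qquad S_{\rm state}=\sum_aS_a-(c-1)\sum_iS_i ,
\]
\[
S_{\rm liq}=N\eta\Big(\frac{1-b}2\Big)+M\log2+M\eta\Big(\frac1{1+e^\beta}\Big).
\]
Here $S_i$ and $S_a$ are the limiting conditional entropies of $x_i$ and $x_{\partial a}$ on the tree, given the signs and the boundary.

If we forget $J_a$, the spins of $\partial a$ become conditionally independent, and their joint entropy rises by at most $\log2$. Therefore
\[
\sum_{i\in\partial a}S_i-\log2\le S_a\le\sum_{i\in\partial a}S_i,
\qquad\text{so}\qquad -M\log2\le S_{\rm state}\le\sum_iS_i .
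\]
A Potts parity can be guessed with error probability at most $(1-Q_P)/2$, so its entropy is at most $\eta((1-Q_P)/2)$. With \eqref{jump} we get, for $1\le T<T_d$,
\begin{equation}
\eta\Big(\frac{1-b}2\Big)-\eta\Big(\frac{\log c}{2c^2}\Big)-\frac{2\log2}{c}\ \le\ \Sigma(T)\ \le\ \Big(1+\frac3c\Big)\log2 .
\label{Sigma}
\end{equation}
Both sides tend to $\log2$ as $c\to\infty$, uniformly in this range of $T$.

\section*{Energy landscape}

Parities with $E(x)\le ehN$ have at most $eN$ odd Potts spins. There are $8M$ Ising spins in total, so
\begin{equation}
\Sigma_0(e)\le\eta(e)+\frac{8\log2}{c}\qquad(e\le1/2).
\label{upper}
\end{equation}
Together with \eqref{Sigma}, this gives $e_{\rm iso}\ge\frac12-\gamma$ for large $c$. It also gives the bound on $\Sigma_0$ in Theorem~\ref{main}(b).

Conversely, by (G1) every choice of the Potts parities extends in $2^{4M}$ ways to a configuration with $U=U'=0$. At least $2^{N+4M-1}$ of these configurations have $W\le N/2$, and so have energy density at most $1/2$. Each of them is a valley. Indeed, flip a set $z$ in the main system and a set $z'$ in the spectator, with $|z|+|z'|\le M/(2400c)$. By (G2), $E$ rises by at least
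\[
0.99c|z|-h|z|+0.99|z'|\ \ge\ \tfrac12(|z|+|z'|).
\]
Hence $\Sigma_0(1/2)\ge(1+4/c)\log2>\Sigma(T_p)$, and $e_{\rm iso}\le1/2$. This completes the proof of Theorem~\ref{main}(a).

\section*{Adiabatic annealing}

We first show that a local rule satisfies only about half of the constraints. Bounds of this kind, and the idea of resampling the input gradually, come from work on the overlap gap property \cite{GS,CGPR,GJK}. We give a direct proof of the version we need.

\begin{lemma}\label{local}
Let $\sigma$ consist of $M$ independent uniform signs, and let $\omega$ consist of $O(M)$ further independent variables. Let $x(\sigma,\omega)$ be a parity configuration of the main system. Suppose that changing one input changes at most $M^{o(1)}$ parities. Then w.h.p.
\[
\Big|\sum_a\sigma_a\chi_a(x)\Big|\le0.11M .
\]
\end{lemma}

\begin{proof}
Let $\rho M$ be the mean of the sum. By McDiarmid's inequality it is enough to prove $|\rho|\le0.1+o(1)$.

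Let $R$ contain each constraint independently with probability $r$, and obtain $\sigma'$ by resampling the signs in $R$. Put $x'=x(\sigma',\omega)$, and let $z$ be the set where $x$ and $x'$ differ. The function $\phi(r)=c\,\E|z|/M$ is continuous and $\phi(0)=0$. By McDiarmid's inequality again, $c|z|/M=\phi(r)+o(1)$ w.h.p., uniformly in $r$.

\emph{Suppose $\phi(1/2)\ge6$.} Choose $r\le1/2$ with $\phi(r)=6$. By (G3),
\[
\frac1M\sum_a\E\,\chi_a(x)\chi_a(x')=\frac1M\sum_a\E\,\chi_a(z)\le\frac1{200}+o(1).
\]
For fixed $\omega$, let $g_a(S)$ be the Fourier coefficients of $\sigma\mapsto\chi_a(x(\sigma,\omega))$. Then
\[
\E\big[\chi_a(x)\chi_a(x')\mid\omega\big]=\sum_S(1-r)^{|S|}g_a(S)^2\ge\tfrac12\,g_a(\{a\})^2 .
\]
The average of $g_a(\{a\})$ over $a$ and $\omega$ is $\rho$. Jensen's inequality gives $\rho^2/2\le1/200+o(1)$.

\emph{Suppose $\phi(1/2)<6$.} Take $r=1/2$. Then w.h.p.\ $x'$ lies within distance $12M/c$ of $x$. Condition on $\sigma$, $\omega$ and $R$. By \eqref{few} this ball has $\exp(O(M\log c/c))$ points. For each point $y$, the sum $\sum_{a\in R}\sigma'_a\chi_a(y)$ exceeds $M/25$ in absolute value with probability at most $2e^{-M/1250}$. For large $c$ a union bound gives
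\[
\Big|\E\sum_{a\in R}\sigma'_a\chi_a(x')\Big|\le M/25+o(M).
\]
But $R$ is independent of $(\sigma',\omega)$, so this mean equals $\rho M/2$. Hence $|\rho|\le0.08+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Generate the signs and the initial configuration by \eqref{plant} at temperature $T_p$. Let $\omega$ contain the initial spins, the choices made in \eqref{plant}, and the Poisson clock and update variables of each spin.

Fix $\delta$ and a time $t$. The configuration $x(t)$ is essentially a local function of $(\sigma,\omega)$, by the usual disagreement argument (see e.g.\ \cite{MS}). Each spin has at most $\Lambda=c(c^2+2c)$ neighbors. Information from distance greater than $\ell$ reaches a spin only if the clocks along some self-avoiding path of $\ell$ spins ring in order. This has probability at most $(\Lambda t)^\ell/\ell!$.

Take $\ell=\lceil\log M/\sqrt{\log\log M}\rceil$. This probability is then smaller than any power of $1/M$, while balls of radius $\ell+2$ contain $M^{o(1)}$ spins. Compute each spin by running the dynamics only in its own ball. The result satisfies the hypothesis of Lemma~\ref{local} and equals $x(t)$ w.h.p.

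Since $T_p\ge100$, we have $\theta\le1/200$, so w.h.p.\ $J$ and $\sigma$ differ on at most $0.003M$ constraints. Lemma~\ref{local} gives $|\sum_aJ_a\chi_a(x(t))|\le M/8$ w.h.p., that is,
\[
|U(x(t))-M/2|\le M/16 .
\]
Apply (G4) to the set of violated constraints. For all but $256M/c$ Potts spins, a change of parity changes $U$ by at most $c/4$. For such a spin the value $0$ has lower energy than every other value, by at least $h-c/4=c/4$. An update therefore gives a nonzero value with probability at most $qe^{-c/(4T)}$.

Let $P(t)$ be the mean fraction of nonzero Potts spins. We have shown that
\[
\dot P\le-P+\frac{256}{c^2}+qe^{-c/(4T)}+o(1).
\]
Integrating up to $t=T_0/\delta$, with bounded convergence for the last term, gives
\[
\limsup_{N\to\infty}P(T_0/\delta)\le e^{-T_0/\delta}+\frac{256}{c^2}+q\int_0^\infty e^{-u-c/(4\delta u)}\,du .
\]
The right side tends to $256/c^2$ as $\delta\to0$. Finally $U+U'/c\le2M$, which adds at most $4/c^2$ to the energy density.
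\end{proof}

\section*{Slow versus slower cooling}

A system that satisfies almost all constraints before the field takes effect is trapped. The counting in the next proof follows the analysis of expander codes \cite{SS}.

\begin{lemma}\label{trap}
Let $c$ be large, let $\beta_2\ge2$, and let $\delta$ be small in terms of $c$ and $\beta_2$. Suppose that at temperature $1/\beta_2$ the main system has parities $x^*$ with $U(x^*)\le10^{-7}M$. For large $M$, the probability that it reaches distance $\lfloor M/(5000c)\rfloor$ from $x^*$ before the annealing ends is at most
\[
(1+2n/\delta)\exp(-2\cdot10^{-5}\beta_2M).
\]
\end{lemma}

\begin{proof}
Let $z$ be the set where $x$ differs from $x^*$, and stop the process at the stated distance. Put
\[
V=U(x)+\kappa(T)\big(W(x)-W(x^*)\big),\qquad f=e^{\lambda V},\qquad\lambda=\beta_2/2 .
\]
If spin $i$ lies in $u_i$ violated constraints, flipping it changes $V$ by an amount $\Delta_i$ with $|\Delta_i-(c-2u_i)|\le c/2$. The generator $L$ satisfies
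\[
\frac{Lf}{f}=\sum_i\frac{e^{\lambda\Delta_i}-1}{1+e^{\beta\Delta_i}},\qquad\beta\ge2\lambda\ge2 .
\]
Every term is at most $1$. If $u_i\le c/8$, then $\Delta_i\ge c/4$ and the term is at most $e^{-c/4}$. If $u_i\ge7c/8$, then $\Delta_i\le-c/4$ and the term is at most $-1/2$. Since $\kappa$ is Lipschitz, we also have $\partial_tf/f\le|z|/5$ for small $\delta$.

\emph{Suppose $c|z|\ge2\cdot10^{-5}M$.} Then $U(x^*)\le0.005c|z|$. By (G2), at least $0.985c|z|$ constraints meet $z$ exactly once and were satisfied by $x^*$. They are now violated. So all but $0.12|z|$ spins of $z$ have $u_i\ge7c/8$.

Let $Y$ be a set of at most $|z|$ spins outside $z$, each with $u_i>c/8$. Every violated constraint either meets $z$ or was violated by $x^*$. Applying (G2) to $z\cup Y$ gives
\[
0.995c\,(|z|+|Y|)\le1.005c|z|+\tfrac78c|Y| ,
\]
so $|Y|\le|z|/12$. It follows that there are at most $|z|/12$ such spins in total. For large $c$,
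\[
Lf/f\le ne^{-c/4}+\big(0.12+\tfrac1{12}-0.44\big)|z|\le-|z|/5 .
\]
Thus $(\partial_t+L)f\le0$ in this region.

\emph{Suppose $c|z|<2\cdot10^{-5}M$.} Then $V\le U(x^*)+\frac32c|z|\le4\cdot10^{-5}M$, and $(\partial_t+L)f\le2nf$.

The remaining time is at most $1/\delta$. By Dynkin's formula, the mean of $f$ for the stopped process is at most $(1+2n/\delta)\exp(4\cdot10^{-5}\lambda M)$. At the stopping distance, $V\ge0.985c|z|-h|z|\ge8\cdot10^{-5}M$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
(a) Since $e^{-17}<10^{-7}$, the initial configuration has $U\le10^{-7}M$ w.h.p. It also has $W/N=(1-b)/2+o(1)$, where $b\to0$ as $c\to\infty$. By Lemma~\ref{trap}, w.h.p.\ $W/N$ changes by less than $1/c^2$ during the annealing. The claim follows from ${\cal H}\ge hW$.

(b) Put $\beta_1=a/2$ and $\beta_2=10^5a$, and let $t_1<t_2$ be the times at which these values are reached. Take $c$ so large that $KN\le M/10$ for $\beta\le\beta_2$. Fix the signs. Let $\mu_t$ be the law of the main parities, and let ${\cal D}(t)$ be its relative entropy with respect to $\pi_{T(t)}$. Since $\beta$ and $K$ increase,
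\begin{equation}
\dot{\cal D}\le-{\cal I}+\dot\beta\,\E_{\mu_t}U+\dot KN ,
\label{diss}
\end{equation}
where ${\cal I}\ge0$ is the entropy dissipation of the dynamics.

\emph{The system is in equilibrium at time $t_1$.} For $t\le t_1$, the oscillation of $\log\pi_T$ is at most $(\beta_1+1)M$, and the flip rates are bounded below independently of $M$. The uniform measure on the cube satisfies a logarithmic Sobolev inequality with an absolute constant. By the Holley--Stroock principle \cite{HS}, a perturbation of the log-density costs at most the exponential of its oscillation. Hence ${\cal I}\ge\alpha{\cal D}$ with $\alpha=C^{-1}e^{-(\beta_1+1)M}$, where $C$ does not depend on $M$.

The last two terms of \eqref{diss} are $O(\delta M)$. Also ${\cal D}(0)=O(M)$ and $t_1\ge1/\delta$. Since $\alpha/\delta$ is exponentially large, we get ${\cal D}(t_1)=o(1)$.

\emph{Few constraints are violated at time $t_2$.} Under $\pi_T$ the violations are independent, and $\E_{\pi_T}e^{\beta U}\le2^M$. The entropy inequality gives
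\[
\E_{\mu_t}U\le G(t):=\frac{{\cal D}(t)+M\log2}{\beta}.
\]
By \eqref{diss}, $\dot G\le\dot KN/\beta$. Therefore
\[
G(t_2)\le\frac{o(1)+M\log2+M/10}{\beta_1}\le\frac M{\beta_1}.
\]
By Markov's inequality, $U>10^{-7}M$ at time $t_2$ with probability at most $2\cdot10^7/a\le\gamma/5$.

\emph{About half of the Potts spins are still odd.} The bound on $G$ gives ${\cal D}(t_2)\le2\cdot10^5M$. For large $c$, the event $W\le(1-\gamma)N/2$ has probability at most $e^{-\gamma^2N/4}$ under $\pi_{T(t_2)}$. By the entropy inequality its probability under $\mu_{t_2}$ is at most
\[
\frac{{\cal D}(t_2)+\log2}{\gamma^2N/4}=O\Big(\frac1{\gamma^2c}\Big).
\]

\emph{The system is then trapped.} The escape probability in Lemma~\ref{trap} is at most $(1+2ne^{aM})e^{-2aM}=o(1)$. So with probability at least $1-\gamma/2$, the final configuration has $W/N\ge(1-\gamma)/2-1/c^2$. This proves the claim for large $c$.
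\end{proof}

\paragraph{An Ising version.} Each Potts spin can be replaced by a chain of $2^{c^2}$ Ising spins. One end enters the constraints, the other end carries a field, and each violated bond or field costs $h$. The Hamiltonian is then a weighted XOR-SAT formula, and $\tanh(K/2)=\tanh(\beta h/2)^{2^{c^2}}$. The three properties of $K$ still hold. The chain has a unique configuration of zero energy, which is even. All its other configurations cost at least $h$, and some odd ones cost exactly $h$. Nothing else about the Potts spins was used. So both theorems hold for this model too, provided each chain is resampled as one block.

\section*{Comparison with previous approaches}

The iso-complexity energy \cite{MRT} was compared with state following for XOR-SAT in \cite{KZ}, and for the spherical $3+4$ model in \cite{Sun}. In both cases it lay below the energy of the followed state. We know of no earlier model in which $e_{\rm iso}$ is finite and adiabatic annealing is proved to end below it.

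Sun \emph{et al.}\ \cite{Sun} also found that states can disappear upon cooling, and left open which energy the dynamics reaches afterwards. Theorem~\ref{main} shows that, in general, counting states does not bound this energy. In our model about $2^N$ equilibrium states are sent to energies at which only $e^{O(N/c)}$ states exist. Folena, Franz and Ricci-Tersenghi \cite{FFR} observed relaxation below the threshold energy in mixed spherical models. That concerns the marginality criterion, which is a different prediction.

The use of a large degeneracy to delay an energy term is borrowed from models of inverse melting and inverse freezing \cite{SSh,Sel}. Our model has no static transition, and its equilibrium measure is glassy at every $T<T_d$. The principle that stable algorithms miss deep wells is proved for dense spin glasses by Huang and Sellke \cite{HSe}. There it is an obstruction. Here it helps the annealing, because the wells it misses would have become traps.

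Hajek and Sasaki \cite{HaS} showed on general finite landscapes that monotone cooling need not be the best schedule. Theorem~\ref{slow} compares two speeds of the same linear schedule in a mean field glass. It does not contradict the convergence to the ground state as $\delta\to0$ at fixed $N$.

\section*{Conclusions}

We have constructed mean field glasses of bounded degree in which adiabatic annealing ends below the iso-complexity energy by a factor of order at least $c^2$. Only a fraction $O(1/c)$ of the equilibrium complexity remains at the final energy. In the same models the residual energy is not monotone in the cooling time, and a lower preparation temperature can give a much higher final energy.

Any valid iso-complexity bound therefore needs a hypothesis that prevents states from merging upon cooling. Our results do not decide whether the bound holds for the homogeneous XOR-SAT and coloring models studied in \cite{KZ}.

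\end{document}
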